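# Stronger Composite Formulations for Express Shipment Service Network Design and Their Integrality Gaps on Zoned Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armacost, Barnhart, and Ware proved that their composite variable formulation of express shipment service network design without ramp transfers is at least as strong as the conventional formulation. We give an equivalent formulation that is at least as strong as theirs on every instance. We then determine its worst-case integrality gap on *zoned networks*. These have gateways in a bounded region of the plane, boundedly many hubs, fleet types, and route eligibility zones, route costs of bounded ratio that are Lipschitz in the gateway locations, demands of boundedly many planeloads, and a proportional reserve of aircraft and landing capacity. With $n$ gateways and aircraft holding at most a fixed number $U\ge3$ of containers, the worst-case additive gap is $\Theta(\sqrt n)$, against $\Theta(n)$ for the earlier formulation. For general $U$ it is $\sqrt{nV}$ up to a factor $V^{o(1)}$, where $V=\min\{U,n^{1/3}\}$. A linear program of size polynomial in $n$ and $U$ already achieves the upper bounds.

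---

An overnight carrier must choose aircraft routes that bring packages to its hubs, take them out again, and leave the fleet in position for the next night. Armacost et al. (2002) modeled this problem with *composite variables*, each representing a group of routes able to carry some set of demands in full. Their main result, Proposition 6, says that this formulation, *CVF*, is equivalent to the conventional model and that its LP bound is no weaker. It does not say how close that bound is to the integer optimum.

We show that the bound can miss a constant fraction of the optimum, even on large networks in which every route is available. The reason is that *CVF* balances the aircraft at a gateway only on average. We therefore move gateway balance inside the variables.

Our contributions are as follows.

- We give a *stronger formulation*. The closed composite formulation, *CCF*, is equivalent to the conventional model, and its LP bound is at least that of *CVF* on every instance. It also dominates an intermediate model, the gateway composite formulation (*GCF*), whose relaxation has pseudopolynomial size for a fixed number of fleet types.

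- We prove a *worst-case guarantee*. On zoned networks (Assumptions 1–3 in §3), both new formulations have additive gap $O(\sqrt{nV}\log^{4/3}(2V))$, with all balance, plane count, and landing constraints enforced. If every gateway has some demand, the relative gap therefore tends to zero. On the same class the optimum can exceed the *CVF* bound by 10% for arbitrarily large $n$.

- We show that the guarantee is *nearly sharp*. It is tight up to a constant factor for fixed $U\ge2$, and up to a factor $V^{o(1)}$ in general. When $U$ may grow as a power of $n$, no polynomial-time bound has a better exponent unless P = NP.

Section 1 states the problem and reviews earlier work. Section 2 develops the two formulations and compares them with *CVF*. Section 3 bounds their gaps and ends with the main result, Proposition 9.

## 1. Background

### 1.1. Routes, Loads, and Plans

There is a set $G$ of $n$ gateways, a set $H$ of hubs, and a set $F$ of fleet types. A commodity $k=(g,h,s)$ consists of a gateway, a hub, and a *side* $s$, either pickup or delivery. Its demand $b_k$ is a nonnegative integer, counted in packages or containers. We write $b(g)$ for the total demand of the commodities of gateway $g$.

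A pickup route visits one or two gateways and ends at a hub. A delivery route starts at a hub and visits one or two gateways. The gateway at the end of the route opposite the hub is its *base*. The other gateway, if there is one, is its *stop*. A route may carry only the commodities of its own gateways, hub, and side. An aircraft route $(f,r)$ has cost $d_r^f$ and positive integer capacity $u_r^f\le U$.

A *loaded route* is an aircraft route with a nonnegative integer load for each of its gateways. No load may exceed the corresponding demand, and the sum of the loads may not exceed the capacity. At each of its gateways a loaded route makes a *visit* $(\tau,a)$. Here $a$ is the load, and the *type* $\tau$ records the fleet type, the hub, the side, and whether the gateway is the base or the stop. There are $4|F||H|$ types. A visit is *empty* if $a=0$.

A multiset of routes is *balanced* at a location if, for each fleet type, equally many routes start and end there. A *plan* is a multiset of loaded routes that carries every demand exactly and is balanced at all gateways and hubs.

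### 1.2. The Conventional and Composite Variable Formulations

The model without ramp transfers, *ESSND-R*, is

$$\min\ \mathbf d'\mathbf y$$

subject to

$$\sum_k x_r^k\le\sum_f u_r^fy_r^f\ \ \text{for all } r,\qquad \sum_r x_r^k=b_k\ \ \text{for all } k,\qquad \mathbf x\ge0, \tag{1}$$

$$\mathbf{By}\le\beta,\qquad \mathbf y\ge 0\text{ integral}. \tag{2}$$

The system $\mathbf{By}\le\beta$ contains the balance equations and the plane count and landing limits. We call these limits *resource constraints*. Each counts routes according to their fleet type, hub, and side only. A plan is *feasible* if it meets them. For integral $\mathbf y$, system (1) is a transportation problem with integer data, so the feasible vectors $\mathbf y$ are exactly those of feasible plans.

A variable of *CVF* represents an integer collection of pickup routes, or of delivery routes, that can carry a specified set of commodities in full. Each commodity of positive demand must be covered with total weight at least one, and the resulting vector $\mathbf y$ must satisfy (2). We always give *CVF* all such variables. Armacost et al. also use an extreme route formulation, *ER*, whose variables are the extreme ways to divide one aircraft between two demands.

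Let $z_{IP}$ be the integer optimum, and let $z_X$ be the LP value of formulation $X$. The main result of Armacost et al. is that the three models are equivalent and

$$z_{ESSND\text{-}R}\le z_{ER}\le z_{CVF}\le z_{IP}.$$

### 1.3. Literature Review

The conventional model is due to Kim et al. (1999). Armacost et al. (2004) describe the use of composites at UPS, and Quesada et al. (2016) give valid inequalities for a model with flexible hub assignment. We know of no earlier worst-case bound on the gap of *CVF*.

The closest result in spirit is that of Bramel and Simchi-Levi (1997). They show that the set covering relaxation of vehicle routing with time windows has vanishing relative gap when customers are drawn at random. Our bounds are worst-case, and they allow split loads, several fleet types, and balance constraints. In form, *GCF* resembles the model of Mingozzi and Roberti (2018) for fixed-charge transportation, which matches flow patterns at sources with flow patterns at sinks.

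We borrow several tools. The basic rounding argument is that of Beck and Fiala (1981). Eisenbrand et al. (2013) connected the discrepancy of size-ordered prefixes to bin packing, and paying for a few large items to absorb a shift in sizes goes back to Fernandez de la Vega and Lueker (1981). Matching through nested cells is familiar from Ajtai et al. (1984). Our lower bound combines the radial bound of Haimovich and Rinnooy Kan (1985), the reduction from three-dimensional matching to 4-partition in Garey and Johnson (1979), and the sets of Behrend (1946). Abboud et al. (2019) use such sets to merge numerical instances without interference.

## 2. Gateway Composites and Reformulations

We first introduce variables that describe everything happening at one gateway. We then join gateways to obtain a formulation that dominates *CVF*. This section needs no geographic assumption.

### 2.1. The Gateway Composite Formulation

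A multiset of visits at a gateway is balanced if, for each fleet type, it has equally many pickup and delivery base visits.

**Definition 1.** A *full composite* at $g$ is a balanced multiset of at most $2b(g)$ visits whose loads add up to $b_k$ for each commodity $k$ of $g$. An *idle composite* at $g$ is either one empty stop or a balanced pair of empty base visits.

Any balanced multiset of visits that carries the demands of $g$ splits into one full composite and some idle ones. To see this, remove idle composites for as long as possible. No empty stop remains, and the empty base visits of each fleet type all lie on one side. By balance, there are then no more empty visits than loaded ones, and there are at most $b(g)$ loaded ones.

**2.1.1. Formulation.** There is a variable $w_e\ge0$ for each loaded route $e$ and a variable $v_c\ge0$ for each composite $c$. Let $\mu_c(\tau,a)$ be the number of visits $(\tau,a)$ in $c$, and let $y_r^f$ be the sum of $w_e$ over all loadings of $(f,r)$. *GCF* minimizes $\mathbf d'\mathbf y$ subject to (2) and

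$$\sum_{c\text{ full at }g}v_c=1\qquad\text{for all }g, \tag{3}$$

$$\sum_{c\text{ at }g}\mu_c(\tau,a)\,v_c=\sum_{e\text{ making visit }(\tau,a)\text{ at }g}w_e\qquad\text{for all }g,\tau,a. \tag{4}$$

**2.1.2. Bounds and Strength.**

**Proposition 1.** *GCF and ESSND-R have the same feasible integer vectors $\mathbf y$, and $z_{ER}\le z_{GCF}$. For fixed $|F|$, the relaxation of GCF can be written with size polynomial in $n$, $|H|$, $U$, and $\max_g b(g)$.*

**Proof.** Given a feasible plan, split its visits at each gateway as above. This gives a solution of *GCF*. Conversely, given any fractional solution, add up the loads on each route with weights $w_e$. The resulting flow respects the capacities, and by (3) and (4) it meets each demand. Hence (1) holds, which proves equivalence.

By Proposition 1 of Armacost et al. (2002), the loads of a loaded route are bounded above by a convex combination of the extreme routes of its aircraft route. Substituting these combinations gives a fractional *ER* solution with the same $\mathbf y$.

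Finally, the full composites at $g$ are represented by paths in an acyclic network. A node records the current commodity, its load so far, the number of visits so far, and the imbalance of each fleet type. An arc adds a visit or passes from a completed commodity to the next. There are $O(|H|(b(g)+1)^{|F|+2})$ nodes, and a unit flow in this network can replace the variables in (3). □

### 2.2. The Closed Composite Formulation

**Definition 2.** A *closed composite* $c$ is a set $G_c$ of gateways together with a multiset of loaded routes. The routes visit no gateway outside $G_c$, carry exactly the demands of $G_c$, are balanced at every gateway, and meet the resource constraints. They need not be balanced at the hubs.

**2.2.1. Formulation.** Let $\mathbf y^c$ count the aircraft routes of $c$. *CCF* minimizes $\mathbf d'\mathbf y$ subject to (2) and

$$\mathbf y=\sum_c v_c\,\mathbf y^c,\qquad \sum_{c:\,g\in G_c}v_c=1\ \ \text{for all }g,\qquad \mathbf v\ge0. \tag{5}$$

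**2.2.2. Bounds and Strength.**

**Proposition 2.** *CCF and ESSND-R have the same feasible integer vectors $\mathbf y$, and $z_{CCF}\ge\max\{z_{CVF},z_{GCF}\}$.*

**Proof.** A feasible plan is a closed composite with $G_c=G$, so it gives a solution of *CCF*.

Now take a fractional solution of *CCF*. The pickup routes of $c$ cover all pickup commodities of $G_c$, and the delivery routes cover all its delivery commodities. Giving both collections weight $v_c$ yields a fractional *CVF* solution with the same $\mathbf y$.

Similarly, split the visits of $c$ at each $g\in G_c$ into a full composite and idle composites. Give these, and the loaded routes of $c$, weight $v_c$. Then (3) and (4) hold, again with the same $\mathbf y$. If $\mathbf y$ is integral, it is feasible for *ESSND-R* by Proposition 1. □

### 2.3. Two-Hub Example

Take two hubs and an even number $n$ of gateways, with all one-leg and two-leg routes available. A small aircraft has capacity 1 and costs 1 per leg. A large aircraft has capacity 3 and costs 2 per leg. Each gateway receives one container from each hub. It sends three containers to a single hub, and each hub collects from half of the gateways. All resource limits equal $9n$.

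**Proposition 3.** *In this example, $z_{CVF}\le5n$ and $z_{GCF}\ge 11n/2$.*

**Proof.** For *CVF* we use only one-leg routes. Cover each pickup commodity by one large aircraft with weight $1/2$ and by three small aircraft with weight $1/2$. Cover each delivery commodity by a large aircraft with weight $1/4$ and by a small one with weight $3/4$. Each gateway sends and receives $1/2$ large and $3/2$ small aircraft. Each hub sends and receives $n/4$ large and $3n/4$ small aircraft. The cost is $5n$.

For *GCF*, charge visits as follows.

| Aircraft | Empty visit | Stop that fills the aircraft | Other loaded visit |
|---|---|---|---|
| Small | $1/2$ | $3/2$ | $1$ |
| Large | $1$ | $3$ | $2$ |

Every loaded route costs at least the sum of its charges. By (3) and (4), it suffices to show that each full composite is charged at least $11/2$.

Suppose the composite has $p$ loaded small pickups and $q$ loaded small deliveries. By balance, it has at least $|p-q|$ small visits that are loaded stops or empty. Its small visits are therefore charged at least $p+q+|p-q|/2$. Now consider its loaded large visits.

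- If there are none, then $p=3$ and $q=2$, and the charge is at least $11/2$.
- If there is exactly one and it is a delivery, then $p=3$ and $q=1$, and the charge is at least $2+5$.
- If there is exactly one and it is a pickup, then $q=2$. When $p\ge1$, the charge is at least $2+7/2$. When $p=0$, the large visit has load 3. It is either a stop or a base visit offset by an empty large visit, so the charge is at least $3+3$.
- If there are exactly two, some commodity uses a small aircraft, and the charge is at least $4+3/2$.
- If there are three or more, the charge is at least $6$. □

## 3. The Case of Zoned Networks

Fix an integer $C\ge8$. Constants in the asymptotic notation depend only on $C$. A *zoned network* is an instance that satisfies the following three assumptions.

**Assumption 1 (Geography).** *The gateways lie in a unit square, possibly sharing locations, and are partitioned into at most $C$ zones. If each gateway on an aircraft route is replaced by a gateway in the same zone, the result is an available aircraft route of no smaller capacity. The cost rises by at most $C$ times the total distance moved. If both gateways are replaced by the same one, the result is read as a one-leg route.*

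**Assumption 2 (Scale).** *We have $|F|,|H|\le C$. Route costs lie in $[1,C]$, and no demand exceeds $C$ times the smallest route capacity.*

**Assumption 3 (Reserve).** *Some plan with at most $Cn$ routes leaves slack at least $n/C$ in every resource constraint.*

Costs made up of ownership, cycle, and distance terms satisfy the cost condition in Assumption 1. Zones need not be contiguous, so they can express landing restrictions. Binding range and timing limits are treated in §3.4. The example of §2.3 is a zoned network with one zone: four round trips by small aircraft per gateway provide the reserve plan.

### 3.1. Rounding and Reassignment

In the next two lemmas, $\mathbf x$ is a nonnegative vector, and some of its coordinates are partitioned into *blocks* that each sum to one. A *rounding* of $\mathbf x$ replaces every coordinate by its floor or ceiling and preserves the block sums. The first lemma is the Beck–Fiala argument with an objective.

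**Lemma 1.** *Let $\mathbf A$ be a nonnegative matrix with column sums at most $W>0$. For any linear cost, there is a rounding $\bar{\mathbf x}$ that costs no more than $\mathbf x$ and satisfies $\|\mathbf A\bar{\mathbf x}-\mathbf{Ax}\|_\infty\le2W$.*

**Proof.** From each coordinate outside the blocks, remove the integer part and complete the remainder to a block with a dummy coordinate of zero cost and zero column.

Suppose $j>0$ coordinates are fractional. At most $j/2$ blocks contain them, and fewer than $j/2$ rows have entries summing to more than $2W$ on them. Hence some nonzero direction on these coordinates preserves those block sums and rows. Choose its sign so that the cost does not rise, move until another coordinate becomes integral, and repeat. A row keeps its value until its entries on the fractional coordinates sum to at most $2W$. After that it changes by at most $2W$. □

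**Lemma 2.** *Suppose each coordinate carries finitely many items, each with a class, a size, and a positive weight, of total weight at most $W$. Count the items of coordinate $j$ with multiplicity $x_j$, and suppose that the overall weight is then at most $Wm$, where $m\ge2$. For any linear cost, there is a rounding of no greater cost such that, for every class and every $t$, the weight of items of that class with size at least $t$ changes by $O(W\log^2m)$.*

**Proof.** In each class, list the sizes in decreasing order. Start with one group per size, and merge adjacent groups whenever their combined weight is at most $W$. At most $2m+1$ groups remain. Each is a single size or has weight at most $W$.

Apply Lemma 1 with one row for the weight of each dyadic interval of groups in each class. The column sums are $O(W\log m)$. Every prefix of groups is a disjoint union of $O(\log m)$ dyadic intervals, so its weight changes by $O(W\log^2m)$. If the threshold $t$ divides a group, the items of size at least $t$ lie between two prefixes whose original weights differ by at most $W$. □

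Now let $(\mathbf v,\mathbf w)$ be a fractional *GCF* solution, and put $N=\sum_ew_e$. View each loaded route as an arc from its origin to its destination. For each fleet type, $\mathbf w$ is a circulation. It is therefore a combination of simple *cycles* $Q$ of loaded routes with weights $\xi_Q>0$. A simple cycle alternates between bases and hubs, so it has at most $2|H|$ routes and $4|H|$ visits. Any integer combination of cycles is balanced.

We will round the cycles and the composites separately. The next lemma reconciles the results.

**Lemma 3.** *Let Assumption 1 hold, and partition each zone into cells. Take a balanced multiset $\mathcal A$ of loaded routes and a multiset of composites with at most one full composite per gateway. Suppose each composite visit is matched to a distinct visit of $\mathcal A$ that has the same type, lies in the same cell, and has at least the same load.*

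*Give each matched visit of $\mathcal A$ the gateway and load of its partner. Empty each unmatched visit and move it to a fixed representative gateway of its cell. The resulting routes are balanced and carry exactly the demands of the gateways that have a full composite. Resource use is unchanged, and the cost rises by at most $C$ times the total distance moved.*

**Proof.** Assumption 1 gives availability, capacity, and cost. If two visits of a route move to one gateway, their loads are added and that gateway is the base. Fleet types, hubs, and sides do not change, so neither do resource use and hub balance.

Fix a cell and a fleet type. In this cell, $\mathcal A$ has equally many pickup and delivery base visits. After the move, the matched visits are balanced at each gateway, because composites are balanced. The unmatched visits are therefore balanced in total, and they all lie at one gateway. □

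### 3.2. A Bound in Terms of Capacity

**Proposition 4.** *Let Assumptions 1 and 2 hold, and put $L=U\log(2U)$. Any fractional GCF solution can be converted to a plan whose cost is greater by at most $O(\sqrt{NL}+L)$ and whose use of each resource is greater by at most $O(L)$.*

**Proof.** Let $J\ge0$ be the least integer with $4^JL\ge N$. For $0\le i\le J$, the *level-$i$ cells* are the intersections of the zones with the squares of the nested $2^i\times2^i$ grids. Put $\omega_0=1$ and $\omega_i=(J-i+1)^{-2}$ for $i\ge1$. Then $\sum_i\omega_i<3$.

Form a matrix with one row for each level $i$, level-$i$ cell, type $\tau$, and load $a\in\{0,\dots,U\}$. The entry for a composite or cycle is $(a+1)\omega_i$ times its number of visits $(\tau,a)$ in that cell. The sum of $a+1$ over all visits is at most $3b(g)=O(U)$ for a full composite, at most 2 for an idle composite, and at most $2|H|(U+2)$ for a cycle. Thus all column sums are $O(U)$.

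Apply Lemma 1 to $\mathbf v$, with blocks given by (3). Apply it separately to $\boldsymbol\xi$, with the cycle costs as the objective. By (4), the two fractional vectors give the same visit counts. In each level-$i$ cell, the absolute differences between the two rounded counts, summed over $\tau$ and $a$, are therefore at most

$$\sum_{a=0}^{U}O\!\left(\frac{U}{(a+1)\,\omega_i}\right)=O(L/\omega_i). \tag{6}$$

Whenever the chosen composites have more visits $(\tau,a)$ in a zone than the chosen cycles, add copies of a cycle making that visit in the zone. Such a cycle exists by (4), since only composites of positive weight were chosen. By (6) at level 0, we add $O(L)$ cycles. Since $\omega_i\le1$, the bound (6) remains valid.

Call the resulting routes $\mathcal A$. Their cost exceeds the fractional cost by at most $O(L)$. The level-0 rows show that they make at most $2N+O(L)$ visits. Resources can be counted through base visits, so the same rows show that resource use rises by at most $O(L)$.

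Now match composite visits to visits of $\mathcal A$ with equal type and load. Match as many as possible within each level-$J$ cell, then within each level-$(J-1)$ cell, and so on. After a level-$i$ cell has been processed, (6) bounds its number of unmatched visits. At the end every composite visit is matched, and $O(L)$ visits of $\mathcal A$ remain.

Apply Lemma 3 with the zones as cells. A level-$i$ cell has diameter $O(2^{-i})$, so the total distance moved is

$$O\!\left((N+L)2^{-J}+\sum_{i=1}^J4^i\,L\,(J-i+1)^2\,2^{-i}+L\right)=O\!\left(N2^{-J}+L2^J\right).$$

This is $O(\sqrt{NL}+L)$. □

For fixed $U$, the number of additional aircraft is thus bounded independently of $n$.

### 3.3. A Bound Independent of Capacity

When $U$ is large, there are too many loads to match exactly, and we match each composite visit to a route visit of at least the same load. The difficulty is that one demand may be spread over very many aircraft, so a single composite can change the visit counts greatly. We deal with this by setting aside a few gateways in each cell, chosen so that their visits absorb the rounding error.

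**Proposition 5.** *Let Assumptions 1 and 2 hold, and let $m\ge n+2N+2$. Any fractional GCF solution can be converted to a plan whose cost and resource use are greater by at most $O(m^{2/3}\log^{4/3}m)$.*

**Proof.** Put $K=\lceil(m/\log^4m)^{1/3}\rceil$, and form cells by intersecting the zones with a $K\times K$ grid. A *class* $q$ consists of a cell and a visit type. Let $\Phi_q(t)$ be the fractional number of class-$q$ visits with load at least $t$. By (4), it can be computed from either $\mathbf v$ or $\mathbf w$.

*Routes.* Apply Lemma 2 to $\boldsymbol\xi$, with the cycle costs as the objective and with visits as items of unit weight whose sizes are their loads. Each count $\Phi_q(t)$ changes by at most an integer $\Delta=O(\log^2m)$. For each class that occurs, add $\Delta$ copies of a cycle containing a visit of the largest load in that class. The resulting multiset $\mathcal A$ has at least $\Phi_q(t)$ class-$q$ visits of load at least $t$, for all $q$ and $t$. Its cost, resource use, and number of visits exceed the fractional values by at most $O(K^2\log^2m)$.

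*Composites.* Discard the idle composites. Call a full composite *oversized* if it has more than $m$ visits. The fractional number of visits is at most $2N<m$, so the oversized composites have total $\mathbf v$-weight less than one. Give them cost one and no items, and give all other composites cost zero.

In each of the other composites, rank the visits of each type by decreasing load, starting from rank 1. A visit whose rank lies in $[2^i,2^{i+1})$ belongs to *tier* $i$. Treat it as an item of class $(q,i)$ and weight $2^{-i}$. There are $O(\log m)$ tiers, so each composite carries weight $O(\log m)$.

There are $n\le m$ blocks, so Lemma 2 applies. It selects one full composite per gateway. None is oversized, because the total cost stays below one. Let $\Phi_{q,i}(t)$ be the fractional number of class-$q$, tier-$i$ visits of load at least $t$. The selected composites contain at most

$$\Phi_{q,i}(t)+2^i\Delta' \tag{7}$$

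such visits, for a positive integer $\Delta'=O(\log^3m)$. Moreover, $\sum_i\Phi_{q,i}(t)\le\Phi_q(t)$.

*Setting gateways aside.* For each pair $(q,i)$, consider all selected composites that have a class-$q$ visit of rank $2^i$. Mark the $2\Delta'$ of them in which this visit has the largest load, or all of them if there are fewer. Set aside every gateway whose composite is marked for some pair. There are $O(K^2\log^4m)$ such gateways.

We claim that the remaining composites have at most $\Phi_q(t)$ class-$q$ visits of load at least $t$. Suppose they have at least one, and let $i$ be the highest tier in which one occurs. Some unmarked composite then has load at least $t$ at rank $2^i$. Hence $2\Delta'$ composites were marked for $(q,i)$, and each of them has at least $2^i$ class-$q$ visits of load at least $t$ in tiers $0,\dots,i$. Summing (7) over these tiers and subtracting the marked visits leaves at most

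$$\Phi_q(t)+(2^{i+1}-1)\Delta'-2\Delta'\cdot2^i\le\Phi_q(t).$$

This proves the claim.

*Completion.* By the claim, the remaining composite visits can be matched into $\mathcal A$ within each class, in decreasing order of load. Apply Lemma 3. No visit moves farther than $\sqrt2/K$.

Each commodity of positive demand at a gateway set aside is served by some route of a cycle. Add $C$ copies of that cycle, carrying this commodity alone. They have enough capacity by Assumption 2. The total increase in cost and in resource use is

$$O\!\left(m/K+K^2\log^4m\right)=O(m^{2/3}\log^{4/3}m).\qquad\square$$

### 3.4. Operating Restrictions

We next remove the excess resource use. Recall that $V=\min\{U,n^{1/3}\}$.

**Proposition 6.** *On a zoned network, a feasible plan of cost at most*

$$z_{GCF}+O\!\left(\sqrt{nV}\,\log^{4/3}(2V)\right)$$

*can be found in time polynomial in $U$ and the input length.*

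**Proof.** The reserve plan costs at most $C^2n$, and each route costs at least one. Thus an optimal fractional solution has $N\le C^2n$, and so does each of its convex combinations with the reserve plan.

Use Proposition 4 if $U\le n^{1/3}$. Otherwise use Proposition 5 with $m=(2C^2+3)n$. In both cases, the increases in cost and resource use for all these combinations are bounded by a common number $\Lambda=O(\sqrt{nV}\log^{4/3}(2V))$.

Put $\theta=C\Lambda/n$. If $\theta\ge1$, the reserve plan itself costs at most $C^3\Lambda$. Otherwise give weight $\theta$ to the reserve plan and weight $1-\theta$ to the fractional optimum. This combination has slack at least $\Lambda$ in each resource constraint and costs at most $z_{GCF}+C^3\Lambda$. Converting it gives the required feasible plan.

The LP has size polynomial in $n$ and $U$ by Proposition 1 and Assumption 2. The path and cycle decompositions, roundings, and matchings all take polynomial time. □

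A deadline or range limit can make a route available while a nearby route is not, contrary to Assumption 1. In that case we obtain a bound on average over the position of the limits. The limits are enforced exactly in each instance.

**Corollary 1.** *Let the instances $I(t)$, $0\le t\le1$, differ only in their sets of available routes, which grow with $t$. Let Assumption 2 hold throughout, and let Assumption 3 hold for $I(0)$. Weaken Assumption 1 so that moving the gateways of a route of $I(t)$ a total distance $\delta$ need only give a route of $I(t+C\delta)$, when $t+C\delta\le1$. Then*

$$\int_0^1\bigl(z_{IP}(t)-z_{GCF}(t)\bigr)\,dt=O\!\left(n^{2/3}\log^{4/3}(2n)\right).$$

**Proof.** Follow the proof of Proposition 6, always using Proposition 5, so that $\Lambda=\Theta(n^{2/3}\log^{4/3}(2n))$. The gateways of each route move less than $3/K$ in total. With $\eta=3C/K$, we obtain $z_{IP}(t+\eta)\le z_{GCF}(t)+O(\Lambda)$ whenever $t+\eta\le1$. Integrate this inequality. The remaining values $t<\eta$ contribute at most $\eta C^2n=O(\Lambda)$ to the integral of $z_{IP}$. □

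For example, $t$ may be a common allowance added to all deadlines and ranges, when the gateways of each zone share their service times and landing restrictions.

The next corollary identifies gateway balance as the source of the linear gap in §2.3. It agrees with the experiment in Table 3 of Armacost et al. (2002), where removing gateway balance reduced the gap.

**Corollary 2.** *If balance is required only at the hubs, then $z_{IP}-z_{CVF}=O(\sqrt{nV}\log^{4/3}(2V))$ on zoned networks.*

**Proof.** Delete gateway balance from all definitions, and let any single empty visit be an idle composite. Hub balance expresses $\mathbf w$ as a combination of pairs, each consisting of a pickup route and a delivery route with the same fleet type and hub. With these pairs in place of cycles, Propositions 4–6 have the same proofs.

It remains to show that $z_{GCF}\le z_{CVF}$ in this model. In a fractional *CVF* solution, split columns and shrink their covered sets until each commodity of positive demand is covered with weight exactly one. Load each column integrally with its covered commodities. Each commodity now has a probability distribution over multisets of loaded visits that carry it. Drawing independently for the commodities of a gateway gives a distribution over full composites. Idle composites account for the empty visits. Thus (3) and (4) hold with the same $\mathbf y$. □

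### 3.5. Single-Hub Examples

Our lower bounds use one fleet type of capacity $u$ and one hub at the origin. The gateways occupy the $K^2$ *sites* $(1+i/K,\,j/K)$, where $0\le i,j<K$. All routes are available, and cost is the distance flown. Gateway $g$ has the same demand $b_g\le13u/16$ on both sides, and the resource limits are $3n$. These are zoned networks. We add gateways of zero demand as needed to bring the total to $n$.

Let $\rho_g\ge1$ be the distance from $g$ to the hub, and define the radial bound

$$z_0=\frac2u\sum_g b_g\rho_g.$$

Consider an aircraft with base $i$, stop $j$, loads $a_i$ and $a_j$, and unused capacity $\sigma$. For a one-leg route take $j=i$ and $a_j=0$. Writing $|ij|$ for the distance between the gateways, we have

$$|ij|+\rho_j-\frac{a_i\rho_i+a_j\rho_j}{u}=|ij|-\frac{a_i}{u}(\rho_i-\rho_j)+\frac{\sigma}{u}\rho_j\ \ge\ \frac3{16}|ij|+\frac\sigma u. \tag{8}$$

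The cost of a plan is $z_0$ plus the sum of these excesses. A full aircraft serving a single site has zero excess.

**Example 1.** Let $u=2$, and put three gateways of unit demand at each site, with $K=\lfloor\sqrt{n/3}\rfloor$. Each pair at a site, served by one pickup route and its reverse, is a closed composite. Weights of $1/2$ give $z_{CCF}\le z_0$.

Each site has odd demand. In any plan it is therefore visited by an aircraft that is not full or that also visits another site. Such an aircraft has excess $\Omega(1/K)$ and visits at most two sites. Hence $z_{IP}-z_{CCF}=\Omega(K)=\Omega(\sqrt n)$.

For larger capacities we place many obstructions at each site. The following form of Behrend's construction keeps them from interfering.

**Lemma 4.** *For each $M\ge1$ there is a set $S\subseteq\{0,\dots,M-1\}$ with $|S|\ge M\exp(-O(\sqrt{\log 2M}))$ in which $s_1+s_2+s_3=3s_0$ forces $s_0=s_1=s_2=s_3$.*

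**Proof.** For bounded $M$, take $S=\{0\}$. Otherwise put $D=\lceil\sqrt{\log M}\rceil$ and $\ell=\lfloor M^{1/D}/3\rfloor$. Consider the numbers with $D$ digits in base $3\ell$, each digit less than $\ell$. At least $\ell^D/(D\ell^2)$ of them have the same sum of squared digits, and these form $S$. The equation involves no carries, so it holds for the digit vectors. A point of a sphere is an average of points of that sphere only if they all coincide. □

An instance of three-dimensional matching has three sets of elements, each labeled $1,\dots,p$, and $T\le p^3$ triples. We assume that every element lies in some triple. A fractional perfect matching gives the triples nonnegative weights totaling one at each element.

**Proposition 7.** *Given such an instance, put $R=8p+1$. For any $n$ and $U$ with $V\ge64R^7$, there is a zoned network with $n$ gateways, capacity at most $U$, and the following properties.*

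1. *If there is a fractional perfect matching, then $z_{CCF}\le z_0$.*
2. *If there is a perfect matching, then $z_{IP}=z_0$.*
3. *If there is no perfect matching, then $z_{IP}\ge z_0+\sqrt{nV}\,R^{-O(1)}\exp(-O(\sqrt{\log 2V}))$.*

**Proof.** Put

$$M=\left\lfloor \frac{V}{64R^7}\right\rfloor,\qquad u=64MR^7,\qquad K=\left\lfloor\sqrt{\frac{n}{4TM}}\right\rfloor.$$

Since $n\ge u^3$ and $u\ge4TM$, we have $K\ge u$. Take $S$ from Lemma 4.

*Construction.* At each site and for each $s\in S$, place a *copy* consisting of $4T$ gateways with labels in $\mathbb Z^8$. Let $\mathbf e_i$ denote a unit vector in $\mathbb Z^3$.

- Each triple $(t_1,t_2,t_3)$ has one gateway, labeled $(-1,-1,-1,-t_1,-t_2,-t_3,0,-3s)$.
- Element $j$ of the $i$th set has as many gateways as there are triples containing it. One is *principal* and the others are *spare*. Their labels are $(\mathbf e_i,\,j\mathbf e_i,\,\phi,\,s)$. Here $\phi=0$ for a spare gateway, and $\phi=1,1,-2$ for a principal gateway with $i=1,2,3$, respectively.

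There are $4TK^2|S|\le n$ such gateways. A gateway with label $(\ell_0,\dots,\ell_7)$ has demand

$$b_g=\frac{3u}4+\sum_{j=0}^7\ell_jR^j.$$

The sum has absolute value at most $4MR^7=u/16$, so $11u/16\le b_g\le13u/16$. The labels in a copy sum to zero, so the average demand is $3u/4$.

In a sum of four labels, each of the first seven coordinates has absolute value less than $R$. Four demands therefore total $3u$ exactly when their labels sum to zero. Call four such gateways at one site a *quartet*.

The first three coordinates force a quartet to contain one triple gateway and one gateway from each element set. The next three force the elements to be those of the triple. The seventh forces the element gateways to be all principal or all spare. The eighth, by Lemma 4, forces all four into the same copy. Conversely, any four gateways meeting these conditions form a quartet.

*Parts 1 and 2.* Lay the demands of a quartet end to end and cut at $u$ and $2u$. This loads three full aircraft, each serving two gateways. Together with their reverses, they form a closed composite of zero excess that is also balanced at the hub.

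Given a fractional perfect matching $(\lambda_t)$, assign weight $\lambda_t$ to the principal quartet of triple $t$ in every copy. Spread weight $1-\lambda_t$ uniformly over its spare quartets. These exist when $\lambda_t<1$, since each element of $t$ then lies in another triple. Triple gateways and principal gateways are covered once. A spare gateway of an element lying in $\nu$ triples is covered with weight $\sum_t(1-\lambda_t)/(\nu-1)=1$, the sum being over those triples. Gateways of zero demand form closed composites with no routes. This proves part 1.

If the matching is integral, distribute the spare gateways among the unused triples. Each copy is then partitioned into quartets, which proves part 2.

*Part 3.* Consider the pickup aircraft that carry positive load in any plan. Let $uE$ be their total unused capacity, and let $I$ of them carry load from two sites. By (8), the plan costs at least $z_0+\Xi$, where

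$$\Xi=E+\frac{3I}{16K}.$$

Form a multigraph on the gateways of positive demand. Each of these aircraft is an edge or loop on the gateways whose load it carries. Give a component with $j$ vertices and $e$ edges the value $e-3j/4$. These values sum to $E$.

If $j\le3$, the component's demand exceeds $(j-1)u$, so $e\ge j$. In all cases $e\ge j-1$. Thus a component has value at least $j/20$ unless $(j,e)=(4,3)$, in which case its value is zero. Among the components with $(j,e)=(4,3)$, at most $uE$ have unused capacity and at most $I$ meet two sites. The rest are quartets. The number of gateways outside these quartets is therefore at most

$$20E+4uE+4I\le22K\,\Xi.$$

If a copy were partitioned into quartets, its principal quartets would give a perfect matching. So each of the $K^2|S|$ copies has a gateway outside the quartets, and $\Xi\ge K|S|/22$. Substituting the values of $K$ and $M$ and the bound on $|S|$ proves part 3. □

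The same construction limits every efficiently computable bound.

**Proposition 8.** *Fix a rational $\alpha\in(0,1/3]$ and $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm estimates $z_{IP}$ with additive error $n^{(1+\alpha)/2-\varepsilon}$ on all zoned networks with capacities at most $n^\alpha$.*

**Proof.** Deciding whether a perfect three-dimensional matching exists is NP-complete (Garey and Johnson 1979). Apply Proposition 7 with $U=\lfloor n^\alpha\rfloor$ and with $n$ a sufficiently large fixed power of $R$. The construction takes polynomial time, and the two cases differ by more than $3n^{(1+\alpha)/2-\varepsilon}+1$.

To obtain rational data, round each cost up to a multiple of $n^{-2}$. Optimal plans have $O(n)$ routes, so the optimum changes by $O(1/n)$. Distinct sites are farther apart than $n^{-2}$, so Assumption 1 still holds. □

### 3.6. Bounds and Strength

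We can now state the main result.

**Proposition 9.** *On every instance, CCF is equivalent to ESSND-R and*

$$z_{ESSND\text{-}R}\le z_{ER}\le z_{CVF}\le z_{CCF}\le z_{IP}.$$

*For zoned networks with $n\ge3$ gateways and capacities at most $U\ge2$, the following hold with $V=\min\{U,n^{1/3}\}$.*

*(a) Every such network satisfies*

$$z_{IP}-z_{CCF}\le z_{IP}-z_{GCF}=O\!\left(\sqrt{nV}\log^{4/3}(2V)\right).$$

*(b) Some such network satisfies*

$$z_{IP}-z_{CCF}\ge\sqrt{nV}\exp\!\left(-O\bigl(\sqrt{\log 2V}\bigr)\right).$$

*(c) If $U\ge3$ and $n$ is even, some such network satisfies $z_{IP}-z_{CVF}\ge n/2$.*

**Proof.** The first statement combines Proposition 2 with the result of Armacost et al. Part (a) follows from Propositions 2 and 6, and part (c) from Proposition 3.

For (b), Example 1 suffices when $V<64\cdot17^7$. Otherwise apply Proposition 7 with $p=2$ and the triples $(1,1,1)$, $(1,2,2)$, $(2,1,2)$, and $(2,2,1)$. Weights of $1/2$ form a fractional perfect matching. Any two of the triples share an element, so there is no perfect matching. □

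In particular, the worst-case gap of both new formulations is $\Theta(\sqrt n)$ for fixed $U$, and $n^{2/3+o(1)}$ when $U$ is unrestricted. If every gateway has positive demand, then $z_{GCF}\ge n/2$. The relative gaps are then $O(n^{-1/2})$ and $O(n^{-1/3}\log^{4/3}n)$, respectively.

## 4. Conclusions

Placing gateway balance inside the composite variables never weakens the LP bound. On zoned networks it replaces a linear worst-case gap by a sublinear one, whose growth rate we have determined up to a factor $V^{o(1)}$ for every aircraft capacity.

Some assumption on route availability is necessary for a vanishing relative gap. If the routes in Example 1 all cost one and are confined to single sites, the ratio $z_{IP}/z_{CCF}$ is $4/3$ at every size. The constants in our upper bounds grow with the numbers of hubs, fleet types, and zones, and we have not tested the formulations on carrier data. Ramp transfers, and demands of unboundedly many planeloads, lie outside the gap analysis.
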